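\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\RR{\mathbb R}\def\CC{\mathbb C}\def\ZZ{\mathbb Z}
\def\L{\mathcal L}\def\W{\mathcal W}\def\N{\mathcal N}\def\A{\mathcal A}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}

\title{SignReLU and rational networks approximate logarithms, powers\\
and abelian integrals at the optimal doubly exponential rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SignReLU networks and rational networks can multiply and divide with a bounded
number of weights. We determine how much accuracy this buys for a large class of
classical functions. For the logarithm, the arctangent, every non-integer real
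power, and every non-rational integral of an algebraic function, the smallest
network with uniform error $\eps$ has $\Theta(\ell)$ weights, where
$\ell=\log\log(1/\eps)$. These functions therefore cost as much as a square
root, up to a constant factor. The previous bounds, based on the
arithmetic--geometric mean, were $O(\ell^2)$ for the logarithm and $O(\ell^3)$
for irrational powers. Our construction runs the duplication formulas for theta
functions in a direction that needs no square roots. It gives the optimal
overhead for simulating PDELU and arctangent networks. For the exponential
function, and hence for ELU, sigmoid and tanh networks, it lowers the overhead
from $O(\ell^3)$ to $O(\ell^2/\log\ell)$.
\end{abstract}

keywords: Deep neural networks, SignReLU activation, Rational networks,
Doubly exponential convergence, Theta functions

\section{Introduction}

{\bf Activation functions} can be compared by the number of weights that a
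network needs to reach a prescribed accuracy. A network of depth $\L$ with
activation $\varphi$ is a map
\[
\Phi=\A_{\L+1}\circ\varphi\circ\A_{\L}\circ\cdots\circ\varphi\circ\A_1,
\]
where the $\A_i$ are affine and $\varphi$ acts on each coordinate. Its width $\W$
is the largest number of neurons in a hidden layer. Its size $\N$ is the number
of nonzero weights and biases, which are arbitrary real numbers.

We write $\sigma(x)=\max\{x,0\}$ for ReLU. The PDELU family \cite{Ch}, with
parameters $a>0$ and $0<t\ne1$, is
\begin{equation}\label{pdelu}
\mathrm{PDELU}(x)=\sigma(x)+a\Big[\sigma\big(1-(1-t)\sigma(-x)\big)^{1/(1-t)}-1\Big].
\end{equation}
The limit $t\to1$ is ELU. The case $a=1$, $t=2$ is SignReLU,
\[
\rho(x)=x\quad(x\ge0),\qquad \rho(x)=\frac{x}{1-x}\quad(x<0).
\]
In a \emph{rational network} \cite{BNT}, each neuron applies its own rational
function without real poles. We take numerator and denominator of degree at most
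three.

Li, Feng and Zhou \cite{LFZ} showed that SignReLU networks of fixed size compute
products and quotients exactly. They argued that this makes SignReLU more
expressive than ReLU. The natural next question is how large the gain can be for
the functions of classical analysis.

A ReLU network needs size $\Omega(\log(1/\eps))$ to approximate a smooth
non-affine function with error $\eps$. For SignReLU and rational networks,
counting degrees only forces size $\Omega(\log\log(1/\eps))$. Newton's method
attains this bound for algebraic functions. We show that it is also attained for
logarithms, arbitrary real powers, and all integrals of algebraic functions.

\subsection{Related work}

In this subsection $\ell$ stands for $\log\log(1/\eps)$.

Telgarsky \cite{Te} and Boull\'e, Nakatsukasa and Townsend \cite{BNT} compared
ReLU networks with rational functions and rational networks. In a rational
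network, one ReLU costs $\Theta(\ell)$. In a ReLU network, one rational
activation was known to cost between $\log(1/\eps)$ and $\log^3(1/\eps)$. The
first result rests on the composition law for Zolotarev's approximants to the
sign function; see also \cite{NF}. Gawlik and Nakatsukasa \cite{GN} obtained
doubly exponential convergence for $x^{1/p}$ on $[0,1]$, with $p$ an integer. All
these targets are piecewise algebraic. For other composition schemes with doubly
exponential convergence, see \cite{HZ}.

For transcendental targets, \cite{LFZ} approximates $e^{-\|x\|_1}$ and
$e^{-\|x\|_2^2}$ with size $O(\log(1/\eps))$. Faster constructions use the
arithmetic--geometric mean (AGM), following Brent \cite{Br}. The AGM takes
$O(\ell)$ square roots, each costing $O(\ell)$ arithmetic operations. This gives
$O(\ell^2)$ operations for the logarithm, and Newton inversion then gives
$O(\ell^3)$ for the exponential. Borwein and Borwein \cite{BB} studied this
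operation count under the name rational complexity. Tang and Townsend \cite{TT}
recently used the AGM to build rational networks of size $O(\ell^3)$ for ELU,
sigmoid, tanh and related activations, with a lower bound $\Omega(\ell)$. We know
of no earlier bound $O(\ell)$ for the logarithm or for an irrational power.

The identities that we use are classical. They are the Gauss--Landen duplication
formulas and Jacobi's imaginary transformation. Sasaki and Kanada \cite{SK} used
theta constants and the AGM to compute logarithms. Duplication formulas in higher
genus are used to compute periods and theta functions in \cite{BM,LT}. Elliptic
functions also give rational approximants of low degree to powers and logarithms
\cite{HHT}, which are evaluated term by term. The new point here is to keep the
modulus independent of the input and to iterate in the polynomial direction. All
square roots of the AGM are then absorbed into the weights.

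{\bf Contributions.} The table lists the sizes needed by SignReLU and rational
networks.

\begin{center}
\begin{tabular}{llll}
\toprule
Target & Earlier bound & This paper & \\
\midrule
$\ln x$, $\arctan x$ & $O(\ell^2)$ & $\Theta(\ell)$ & Theorems \ref{power}, \ref{lower}\\
$x^\alpha$, $\alpha$ irrational & $O(\ell^3)$ & $\Theta(\ell)$ & Theorems \ref{power}, \ref{lower}\\
non-rational abelian integrals & $O(\ell^2)$ in the elliptic case & $\Theta(\ell)$ & Theorems \ref{abel}, \ref{lower}\\
$e^x$, ELU, sigmoid, tanh & $O(\ell^3)$ & $O(\ell^2/\log\ell)$ & Theorem \ref{expo}\\
\bottomrule
\end{tabular}
\end{center}

Theorem \ref{convert} transfers these bounds to whole networks. It also closes
the gap between $\log(1/\eps)$ and $\log^3(1/\eps)$ mentioned above. The last row
of the table is not known to be optimal. The proofs are in the appendices.

\subsection{Notations}

For $t\ge2$ put $\ell(t)=2+\log_2\log_2t$. Logarithms and powers of complex
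numbers are principal values unless a branch is specified. Constants $c,C>0$ and
implied constants may depend on the target function. They never depend on the
accuracy $\eps$, the range $M$, or the integer $k$ used below.

A \emph{program} has finitely many registers, some of which initially hold the
inputs. Each step applies $+,-,\times$ or $\div$ to two registers or constants
and stores the result in a register. The \emph{length} is the number of steps. A
program is \emph{admissible} on a set if no divisor vanishes there. Whenever we
construct a family of programs, the number of registers is bounded independently
of $\eps$, $M$ and $k$.

\section{Theoretical results}

\subsection{Basic properties of SignReLU and rational networks}

The following consequence of the product and division gates of \cite{LFZ} reduces
our upper bounds to counting arithmetic operations.

\begin{lem}\label{prog}
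Let a real or complex program of length $s\ge1$ with $w$ registers be admissible
on a compact set $K\subset\RR^d$. Let $f$ be the real part of its output.
\begin{enumerate}
\item[\rm(i)] Some SignReLU network with $\W=O_w(1)$ and $\L,\N=O_w(s)$ equals $f$
on $K$.
\item[\rm(ii)] Rational networks with the same bounds approximate $f$ arbitrarily
well, uniformly on $K$.
\end{enumerate}
\end{lem}

\subsection{Approximation of powers and logarithms}

Fix an integer $k\ge5$ and put $H=2^k$. Define the positive constants
\[
c_{r,j}=\sum_{n\equiv r\ (\mathrm{mod}\ 2)}\exp(-2^{k-j}n^2),
\qquad r\in\{0,1\},\quad 1\le j\le2k,
\]
where $n$ runs over $\ZZ$. For $u\ne0$, start from $A_0=1$ and
$B_0=e^{-H}(u+u^{-1})$, and iterate
\begin{equation}\label{iter}
A_j=\frac{A_{j-1}^2+B_{j-1}^2}{c_{0,j}},\qquad
B_j=\frac{2A_{j-1}B_{j-1}}{c_{1,j}},\qquad 1\le j\le 2k .
\end{equation}
Finally, set
\[
G(u)=A_{2k}+B_{2k},\qquad
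P_\alpha(u)=\frac{G(e^{\alpha/H}u)}{G(e^{-\alpha/H}u)},\qquad
\Lambda(u)=\frac{P_\beta(u)-1}{\beta}\quad\text{with }\beta=e^{-H/2}.
\]

\begin{prop}\label{core}
Let $D_k=\{u\in\CC:\Re u\ge0,\ e^{-H/4}\le|u|\le e^{H/4}\}$, and let $\alpha$ be
real with $|\alpha|\le H^2/4$. The formulas above are programs of length $O(k)$
that are admissible on $D_k$, with an absolute implied constant. For $u\in D_k$,
\[
\big|u^{-\alpha}P_\alpha(u)-1\big|\le3e^{-H},\qquad
\big|\Lambda(u)-\ln u\big|\le e^{-H/4}.
\]
\end{prop}

The idea is as follows. Up to a very small error, $A_j+B_j$ is the generating
function of the discrete Gaussian weights $\exp(-2^{k-j}n^2)$. Squaring convolves
these weights with themselves. The result is again a discrete Gaussian, except
for one factor on the even integers and another on the odd integers. Iteration
\eqref{iter} removes both factors. After $2k$ steps the Gaussian is so wide that
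its generating function is essentially an integral, namely
$\sqrt{\pi H}\exp(H\ln^2u/4)$. The quotient of two dilates of this function is
$u^\alpha$.

The ratio $A_j/B_j$ follows the familiar scaled Newton iteration for the sign
function. The transcendental information lies in the common factor of $A_j$ and
$B_j$, which that iteration discards.

\begin{thm}\label{power}
Let $M\ge2$ and $\eps\in(0,1)$. Let $f$ be one of the following functions.
\begin{enumerate}
\item[\rm(i)] $\ln x$, or $x^\alpha$ with $\alpha\in\RR$, on $[1/M,M]$.
\item[\rm(ii)] $\sigma(x)^\alpha$ with $\alpha>0$, or $\arctan x$, or
$\mathrm{PDELU}(x)$, on $[-M,M]$.
\end{enumerate}
Then there is a SignReLU network $\Phi$ with $\W=O(1)$ and
$\L,\N=O(\ell(M/\eps))$ such that $|f-\Phi|\le\eps$ on the stated interval. The
same holds for rational networks.
\end{thm}

Part (ii) includes the singularity of $x^\alpha$ at the origin.

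\begin{rem}
Proposition \ref{core} applies to Hermitian matrices by the spectral theorem. If
the spectrum of $T$ lies in $[1/M,M]$, then $T^\alpha$ and $\ln T$ can be
approximated with error $\eps$ using two matrix inversions and $O(\ell(M/\eps))$
matrix products, in exact arithmetic.
\end{rem}

\subsection{Approximation of integrals of algebraic functions}

An \emph{abelian integral} is a primitive of an algebraic function. Examples are
the inverse trigonometric functions, incomplete elliptic integrals of all three
kinds with fixed parameters, and arc lengths of algebraic curves. The next
theorem says that integrating an algebraic function does not increase the order
of the required size beyond that of Newton's method.

\begin{thm}\label{abel}
Let $y$ be a real algebraic function that is analytic on a compact interval $I$,
and let $f'=y$. For every $\eps\in(0,1/2]$ there is a SignReLU network $\Phi$
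with $\W=O(1)$ and $\L,\N=O(\ell(1/\eps))$ such that $|f-\Phi|\le\eps$ on $I$.
The same holds for rational networks.

The conclusion extends to every function built from algebraic functions, abelian
integrals and real powers by finitely many compositions and arithmetic
operations, provided each constituent is analytic wherever it is evaluated.
\end{thm}

The proof runs the analogue of \eqref{iter} on the Jacobian of the curve defined
by $y$.

\subsection{Optimality}

A lower bound for SignReLU networks must take into account that they are only
piecewise rational, possibly with exponentially many pieces.

\begin{thm}\label{lower}
Let $f$ be real analytic on an open interval $I$. Suppose that analytic
continuation along some closed path in $\CC$, starting in $I$, changes the germ of
$f$. Then every SignReLU or rational network with $\sup_I|f-\Phi|\le\eps\le1/2$
satisfies
\[
\N\ge\tfrac17\log_2\log_2(1/\eps)-C .
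\]
\end{thm}

An abelian integral continues analytically outside a finite set, with at most
power growth at that set and at infinity. If it is single-valued, it is therefore
rational. Theorems \ref{power}--\ref{lower} thus give the exact order.

\begin{cor}
Let $f$ be $x^\alpha$ on $[0,1]$ with $\alpha>0$ not an integer, or let $f$ be a
non-rational abelian integral as in Theorem \ref{abel}, such as $\ln x$ on
$[1,2]$. As $\eps\to0$, the least size of a SignReLU or rational network with
uniform error $\eps$ is $\Theta(\log\log(1/\eps))$. Equivalently, the best error
with $\N$ weights is $\exp(-2^{\Theta(\N)})$.
\end{cor}

For comparison, ReLU networks have error at least $2^{-O(\N)}$ for these
functions, because they have at most $2^{\N}$ affine pieces.

\subsection{Approximation of exponential functions}

Inverting $\Lambda$ by an iteration of growing order gives the following bound.

\begin{thm}\label{expo}
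Let $M\ge2$, $\eps\in(0,1)$ and $\ell=\ell(M/\eps)$. SignReLU networks and
rational networks with $\W=O(1)$ and $\L,\N=O(\ell^2/\log\ell)$ approximate each
of the following functions with uniform error $\eps$.
\begin{enumerate}
\item[\rm(i)] $e^x$, $\sin x$ and $\cos x$ on $[-1,1]$.
\item[\rm(ii)] ELU, sigmoid, tanh, softplus, SiLU and Mish on $[-M,M]$.
\item[\rm(iii)] $e^{-\|x\|_1}$ and $e^{-\|x\|_2^2}$ on $[-M,M]^d$, for fixed $d$.
\end{enumerate}
\end{thm}

\subsection{The cost of changing the activation function}

\begin{thm}\label{convert}
Let $F$ be a network on $[-1,1]^d$ with a fixed Lipschitz activation $\varphi$,
depth $\L_F$, size $\N_F$ and $U$ hidden neurons. Suppose that all absolute row
sums of its weight matrices, and the absolute values of all biases, are at most
$B\ge2$. For $\eps\in(0,1)$ put
\[
b=4+\L_F\log_2B+\log_2(1/\eps).
\]
Then $F$ is uniformly approximated with error $\eps$ by a network of depth
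$O(q\L_F)$ and size $O(\N_F+qU)$ in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $\varphi$ is PDELU or $\arctan$, the new network is SignReLU or
rational, and $q=\log b$.
\item[\rm(ii)] $\varphi$ is as in Theorem \ref{expo}(ii), the new network is
SignReLU or rational, and $q=\log^2b/\log\log b$.
\item[\rm(iii)] $\varphi$ is SignReLU or a rational function, the new network is
ReLU, and $q=b$.
\end{enumerate}
As $\eps\to0$, the factor $q$ cannot be replaced by $o(q)$ in {\rm(i)} for
$\arctan$, or for PDELU with $1/(1-t)\notin\ZZ$. In {\rm(iii)}, a single layer of
$U$ SignReLU neurons can require $U(\frac12\log_2(1/\eps)-3)$ ReLU neurons.
\end{thm}

Part (iii) is elementary. It combines long division with the median device of
Lu, Shen, Yang and Zhang \cite{LSYZ}.

\section{Conclusion and further remarks}

With product and division gates, logarithms, real powers and abelian integrals
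can be approximated at the same doubly exponential rate as algebraic functions.
This rate is optimal. In particular, SignReLU simulates every other member of the
PDELU family with overhead $O(\log\log(1/\eps))$.

As in \cite{LFZ,BNT,TT}, we count weights and use exact real arithmetic. We do
not charge for computing the constants $c_{r,j}$, and some weights are very
large. The results therefore do not improve the bit complexity of the logarithm,
and they make no claim about training.

The main open case is the exponential function, whose cost lies between $\ell$
and $\ell^2/\log\ell$. Our method evaluates $u^\alpha$ directly only when the
base $u$ is the input and the exponent $\alpha$ is fixed.

\appendix

\section{Proof of Lemma \ref{prog}, Proposition \ref{core} and Theorem \ref{power}}

\begin{proof}[{\bf Proof of Lemma \ref{prog}}]
Split complex numbers into real and imaginary parts, and write
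$1/z=\bar z/|z|^2$. At the cost of a constant factor, we may assume that the
program is real and that all divisors are positive. By compactness, all registers
are bounded on $K$ and all divisors are bounded away from zero.

For $t\ge a>0$ we have $1/t=(1+\rho(1-t/a))/a$. For $t\ge1$ we have
\[
t^2=\Big(\frac1t-\frac1{t+1}\Big)^{-1}-t .
\]
After a shift, this gives squares on any bounded interval, and polarization gives
products. A register bounded by $T$ passes through a layer as $\rho(t+T)-T$. Each
step of the program is thus a SignReLU network of bounded depth and width $O(w)$.
Composing these networks proves (i).

For (ii), use the activations $t$, $t^2$ and $r(t)=t/(1+t^2)$. As $\eta\to0$, the
function $\eta^{-1}r(t/\eta)=t/(t^2+\eta^2)$ tends to $1/t$ uniformly on compact
sets avoiding zero. By induction over the steps, the resulting networks converge
to $f$ uniformly on $K$. Their size does not depend on $\eta$.
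\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{core}}]
For $h>0$ and $u\ne0$ define
\[
\vartheta_r(u;h)=\sum_{n\equiv r\ (\mathrm{mod}\ 2)}e^{-hn^2}u^n,\qquad
\vartheta=\vartheta_0+\vartheta_1 .
\]

{\bf Step 1: Duplication.}
The map $(m,n)\mapsto(s,t)=(m+n,m-n)$ is a bijection from the integer pairs with
$m+n\equiv r$ onto the pairs with $s\equiv t\equiv r$ modulo $2$. Moreover,
$m^2+n^2=(s^2+t^2)/2$. Hence
\begin{align*}
\vartheta_0(u;h)^2+\vartheta_1(u;h)^2&=\vartheta_0(1;h/2)\,\vartheta_0(u;h/2),\\
2\,\vartheta_0(u;h)\,\vartheta_1(u;h)&=\vartheta_1(1;h/2)\,\vartheta_1(u;h/2).
\end{align*}
Since $c_{r,j}=\vartheta_r(1;2^{k-j})$, the functions
$A_j^*=\vartheta_0(u;2^{k-j})$ and $B_j^*=\vartheta_1(u;2^{k-j})$ satisfy
\eqref{iter} exactly. In particular, $A^*_{2k}+B^*_{2k}=\vartheta(u;1/H)$.

{\bf Step 2: The initial truncation.}
The functions $A_0,B_0$ are partial sums of the Laurent series $A_0^*,B_0^*$, and
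\eqref{iter} has positive coefficients. By induction, $A_j$, $B_j$, $A_j^*-A_j$
and $B_j^*-B_j$ all have nonnegative Laurent coefficients.

Let $u>0$ with $|\ln u|\le H/2$, and put $\delta=3e^{-3H}$. Then
\[
\frac{A_0^*}{A_0}\le1+2\sum_{m\ge1}e^{-4Hm^2+Hm}\le1+\delta,\qquad
\frac{B_0^*}{B_0}\le1+\sum_{m\ge1}e^{-4H(m^2+m)+Hm}\le1+\delta .
\]
The recursion is monotone on positive arguments and homogeneous of degree two.
So $A_j^*/A_j$ and $B_j^*/B_j$ are at most $(1+\delta)^{2^j}$. As $2^{2k}=H^2$,
we obtain
\[
0\le\vartheta(u;1/H)-G(u)\le\big(1-(1+\delta)^{-H^2}\big)\vartheta(u;1/H)
\le H^2\delta\,\vartheta(u;1/H).
\]
The difference has nonnegative Laurent coefficients. Therefore, for complex $z$
with $|\Re z|\le H/2$,
\begin{equation}\label{trunc}
|\vartheta(e^z;1/H)-G(e^z)|\le3H^2e^{-3H}\,\vartheta(e^{\Re z};1/H).
\end{equation}

{\bf Step 3: Poisson summation.}
Put $\gamma(z)=\sqrt{\pi H}\,e^{Hz^2/4}$. The Poisson summation formula gives
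\[
\vartheta(e^z;1/H)=\gamma(z)\sum_{m\in\ZZ}e^{-\pi^2Hm^2-i\pi Hmz}.
\]
If $|\Im z|\le\pi/2$, the last sum differs from $1$ by at most
$2\sum_{m\ge1}e^{-\pi^2Hm/2}\le3e^{-4H}$. In particular,
\[
\vartheta(e^{\Re z};1/H)\le2\gamma(\Re z)=2e^{H(\Im z)^2/4}|\gamma(z)|
\le2e^H|\gamma(z)|.
\]
Together with \eqref{trunc} and $H\ge32$, this shows that
\begin{equation}\label{gauss}
\Big|\frac{G(e^z)}{\gamma(z)}-1\Big|\le6H^2e^{-2H}+3e^{-4H}\le e^{-H}
\qquad\text{for }|\Re z|\le\frac H2,\ |\Im z|\le\frac\pi2 .
\end{equation}

{\bf Step 4: Powers and logarithms.}
Let $u\in D_k$ and $z=\ln u$. Estimate \eqref{gauss} applies at $z\pm\alpha/H$,
so the denominator of $P_\alpha$ does not vanish. We have
$\gamma(z+\alpha/H)/\gamma(z-\alpha/H)=e^{\alpha z}$. The relative error of
$P_\alpha$ is thus at most $2e^{-H}/(1-e^{-H})\le3e^{-H}$.

For the logarithm, note that $|z|\le H$, $\beta|z|\le1$ and $e^{-H}=\beta^2$.
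Hence
\[
|\Lambda(u)-z|\le\frac{|P_\beta(u)-e^{\beta z}|+|e^{\beta z}-1-\beta z|}{\beta}
\le(9+H^2)\beta\le e^{-H/4}.
\]
Both programs run \eqref{iter} twice and perform a bounded number of other steps.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{power}}]
Let $k\ge5$ be the least integer with $H=2^k\ge C_0\ln(M/\eps)$, where $C_0$ is a
large constant depending on $f$. Then $k=O(\ell(M/\eps))$. By Lemma \ref{prog},
it suffices to give admissible programs of length $O(k)$ with error at most
$CM^Ce^{-cH}$.

Part (i) follows directly from Proposition \ref{core}. So does the arctangent,
because $\arctan x=\Im\ln(1+ix)$.

For the remaining functions, put $\eta=e^{-H/16}$ and
\[
S(x)=\tfrac12\big(x+P_{1/2}(x^2+\eta^2)\big)+2\eta .
\]
If $|x|\le1/\eta$, then $x^2+\eta^2\in D_k$, and $P_{1/2}(x^2+\eta^2)$ is within
$\eta$ of $\sqrt{x^2+\eta^2}\in[|x|,|x|+\eta]$. Therefore
\begin{equation}\label{soft}
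\eta\le S(x)-\sigma(x)\le3\eta\qquad\text{for }|x|\le1/\eta .
\end{equation}
In particular, $S(x)\in D_k$. Thus $P_\alpha(S(x))$ approximates
$\sigma(x)^\alpha$ on $[-M,M]$ with error $O(M^\alpha\eta^{\min\{1,\alpha\}})$.

In \eqref{pdelu}, replace each $\sigma$ by $S$ and the power by $P_{1/(1-t)}$. If
$t>1$, the exponent is negative, and both the exact and the computed base are at
least $1$. If $0<t<1$, the exponent exceeds $1$ and both bases lie in $[0,2]$. In
each case the power is bounded and Lipschitz on the relevant range, so the error
is $O(\eta)$.
\end{proof}

\section{Proof of Theorem \ref{abel}}

Call a holomorphic germ $f$ at $p\in\CC^d$ \emph{fast} if there are a closed ball
$V$ around $p$ and a constant $C$ with the following property. For every $k\ge1$,
some complex program with at most $C$ registers and length at most $Ck$ is
admissible on $V$ and approximates $f$ there with error $e^{-2^k}$. It is enough
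to achieve error $Ce^{-c2^k}$ for all large $k$, since $k$ may be increased by a
constant.

\begin{lem}\label{closure}
Holomorphic algebraic germs are fast. So are all branches of $\ln u$ and
$u^\alpha$, $\alpha\in\RR$, at nonzero points. Compositions and partial
derivatives of fast germs are fast.
\end{lem}

\begin{proof}
We use the Artin--Mazur theorem \cite{AM,AMR}. It states that a holomorphic
algebraic germ at $p$ is one coordinate of a holomorphic solution $Y(x)$ of a
square polynomial system $F(x,Y)=0$ with $\partial_YF(p,Y(p))$ invertible.
Newton's method, started at the constant $Y(p)$, converges quadratically and
uniformly for $x$ near $p$. Each Newton step is a fixed rational map with nonzero
denominator. This proves the first claim.

The second claim follows from Proposition \ref{core} after scaling the base point
to $1$.

For a composition, shrink the inner ball until its image lies in the interior of
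the outer ball. For large $k$ the computed inner values also lie in the outer
ball, and the error of the composed programs is $O(e^{-2^k})$. For a derivative,
take a difference quotient with step $e^{-2^{k-1}}$ on a smaller ball. The error
is $O(e^{-2^{k-1}})$.
\end{proof}

Let $\tau$ be a symmetric $g\times g$ matrix with positive definite imaginary
part, and let $\Gamma=\ZZ^g+\tau\ZZ^g$. For $a\in(\ZZ/2\ZZ)^g$ put
\[
\theta_a(w;\tau)=\sum_{m\in\ZZ^g+a/2}\exp(\pi i\,m^\top\tau m+2\pi i\,m^\top w).
\]
Then $\theta_0$ is Riemann's theta function. For $m,m'\in\ZZ^g$,
\begin{equation}\label{quasi}
\theta_a(w+m'+\tau m;\tau)
=(-1)^{a^\top m'}e^{-\pi i\,m^\top\tau m-2\pi i\,m^\top w}\,\theta_a(w;\tau).
\end{equation}

\begin{lem}\label{theta}
Let $z$ be a $\CC^g$-valued holomorphic germ at $p\in\CC^d$. Suppose that
$F\circ z$ is algebraic whenever $F$ is meromorphic on $\CC^g$, holomorphic at
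$z(p)$, and $n\Gamma$-periodic for some integer $n\ge1$. Then
$\theta_0(z(x);\tau)$ is fast.
\end{lem}

\begin{proof}
{\bf Step 1: Duplication.}
In the double series for $\theta_a^2$, substitute $s=(m+m')/2$ and $t=(m-m')/2$.
The new indices run over all $s,t\in\frac12\ZZ^g$ with $s+t\in\ZZ^g+a/2$. This
gives
\[
\theta_a(w;\tau)^2=\sum_{a'}\theta_{a+a'}(0;2\tau)\,\theta_{a'}(2w;2\tau).
\]
Define the vectors $\Theta_j(w)=(\theta_a(2^jw;2^j\tau))_a$ and the matrices
$T_j=(\theta_{a+a'}(0;2^{j+1}\tau))_{a,a'}$. With squares taken coordinatewise,
\begin{equation}\label{dup}
\Theta_j(w)^2=T_j\,\Theta_{j+1}(w).
\end{equation}
Choose $r>0$ so small that
$\pi m^\top(\Im\tau)m-2\pi|m|r\ge c|m|^2$ for all nonzero $m\in\frac12\ZZ^g$.
Let $e_0$ be the unit vector with index $a=0$. Summing the series gives
\begin{equation}\label{cusp}
\|\Theta_j(w)-e_0\|_\infty\le Ce^{-c2^j}\qquad\text{for }|w|\le r .
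\end{equation}
In particular, $T_j$ tends to the identity. Fix $\nu$ such that, for all
$j\ge\nu$, we have $\|T_j^{-1}\|_\infty\le2$ and the right side of \eqref{cusp}
is at most $1/2$.

{\bf Step 2: Reduction to one scalar factor.}
Choose a multiple $n$ of $2^\nu$ with $|z(p)|<nr$. Near $p$, put
\[
w=z/n,\qquad \lambda=\theta_0(2^\nu w;2^\nu\tau),\qquad v=\Theta_\nu(w)/\lambda .
\]
Then $|\lambda-1|\le1/2$. By \eqref{quasi}, the coordinates of $v$ and the
quotient $\theta_0(nw;\tau)/\lambda^{n^2/2^\nu}$ are $2\Gamma$-periodic functions
of $w$. By hypothesis they are algebraic germs in $x$, and hence fast. It remains
to prove that $\lambda$ is fast.

{\bf Step 3: Refinement.}
Work on a fixed ball around $p$ on which $|w|\le r$ and the programs for $v$ are
valid. Let $j$ be large, and suppose that a computed value $\mu$ satisfies
\begin{equation}\label{rough}
|\mu/\lambda-1|\le2^{-j-3}.
\end{equation}
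Compute $v$ with error $e^{-2^j}$ and multiply it by $\mu$. Then apply the maps
$Y\mapsto T_l^{-1}Y^2$ for $l=\nu,\dots,\nu+j-1$.

If $v$ were exact, then by \eqref{dup} the vector after $m\le j$ steps would be
$(\mu/\lambda)^{2^m}\Theta_{\nu+m}(w)$. Its maximum norm is at most $2$. Each map
is $12$-Lipschitz on the ball of radius $3$. So the error in $v$ changes the
final vector by at most $2\cdot12^je^{-2^j}$. By \eqref{cusp}, the coordinate $s$
of the computed vector with index $a=0$ satisfies
\[
s=(\mu/\lambda)^{2^j}\big(1+O(e^{-c2^j})\big).
\]
Condition \eqref{rough} gives $|2^j\ln(\mu/\lambda)|\le1/4$. Hence $s\in D_j$,
and the principal power $s^{-2^{-j}}$ equals $(\lambda/\mu)(1+O(e^{-c2^j}))$.
Apply Proposition \ref{core} with $k=j$ and $\alpha=-2^{-j}$. The value
$\mu'=\mu P_\alpha(s)$ satisfies
\[
|\mu'/\lambda-1|\le Ce^{-c2^j},
\]
and it was obtained from $\mu$ and $x$ in $O(j)$ steps.

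Fix $j_0$ so large that, for $j\ge j_0$, the argument above is valid and
$Ce^{-c2^j}\le2^{-2j-3}$. Shrink the ball so that the constant $\mu=\lambda(p)$
satisfies \eqref{rough} for $j=j_0$. Refine successively with
$j=j_0,2j_0,4j_0,\dots$, and stop after the first value $j\ge k$. The total
length is $O(k)$ and the final error is $O(e^{-c2^k})$.
\end{proof}

\begin{lem}\label{primitive}
Every primitive of a holomorphic algebraic germ of one variable is fast.
\end{lem}

\begin{proof}
Let $X$ be the compact Riemann surface of the germ $y(x)$, and let $P_0\in X$ be
the point it defines. Then $x$ is a local coordinate at $P_0$, and
$\omega=y\,dx$ is a meromorphic differential on $X$ that is regular at $P_0$.

If $X$ has genus zero, choose a rational parameter on $X$ that is finite at
$P_0$. It is an algebraic germ in $x$. The primitive is a rational function of
this parameter plus a linear combination of logarithms, so Lemma \ref{closure}
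applies.

Now let the genus be $g\ge1$. Let $\omega_1,\dots,\omega_g$ be normalized
holomorphic differentials, $\tau$ their period matrix, and
$\mathfrak a(P)=\int_{P_0}^P(\omega_1,\dots,\omega_g)$ the Abel map. At every
point of $X$ we use a rational function on $X$ as local coordinate.

{\bf Step 1: Theta functions along the curve are fast.}
For fixed $e\in\CC^g$, we check that each germ of
$z(P,Q)=\mathfrak a(P)-\mathfrak a(Q)+e$ satisfies the hypothesis of
Lemma \ref{theta}. Pull back the finite covering $\CC^g/n\Gamma\to\CC^g/\Gamma$
along $z:X\times X\to\CC^g/\Gamma$. The germ $F\circ z$ extends meromorphically
to a component of this finite covering of $X\times X$. Its elementary symmetric
functions over the fibres are meromorphic on $X\times X$, and hence rational. So
$F\circ z$ is algebraic. It follows that every germ of
\[
E(P,Q)=\theta_0(\mathfrak a(P)-\mathfrak a(Q)+e;\tau)
\]
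is fast. Where $E\ne0$, the branches of $\ln E$ and their partial derivatives are
fast as well.

{\bf Step 2: Holomorphic differentials.}
Choose $e'$ with $\theta_0(e';\tau)\ne0$, and let $\tau_j$ be the $j$th column of
$\tau$. By \eqref{quasi}, near $P_0$,
\[
2\pi i\,\mathfrak a_j(P)=\ln\theta_0(\mathfrak a(P)+e';\tau)
-\ln\theta_0(\mathfrak a(P)+e'+\tau_j;\tau)+\text{const}.
\]
By Step 1, the primitives of $\omega_1,\dots,\omega_g$ are fast at $P_0$.

{\bf Step 3: Poles.}
Let $Q_1,\dots,Q_N$ be the poles of $\omega$, with $N\ge1$. We use two standard
facts about Jacobians; see \cite[Chapter II, \S3]{Mu} and \cite[Chapter 11]{BL}.
\begin{enumerate}
\item[(a)] The Abel map embeds $X$ in $\CC^g/\Gamma$. The divisor
$\{\theta_0=0\}$ in this torus is irreducible, and no nonzero translation
preserves it.
\item[(b)] If $\theta_0(e;\tau)=0$ and $E\not\equiv0$, then the zero divisor of
$E$ on $X\times X$ is the diagonal, with multiplicity one, plus finitely many
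fibres of the two projections.
\end{enumerate}
By (a), we can choose $e$ with $\theta_0(e;\tau)=0$ and $E(P_0,Q_l)\ne0$ for all
$l$. For $Q$ near one of the $Q_l$, put $\Omega_Q=d_P\ln E(P,Q)$.

By \eqref{quasi}, moving $P$ around a cycle changes $\Omega_Q$ by a holomorphic
differential that does not depend on $Q$. By (b), the polar part of $\Omega_Q$ is
a simple pole of residue one at $Q$, plus a part that does not depend on $Q$.
Consequently, $\Omega_{Q_l}-\Omega_{Q_1}$ is single-valued for $l>1$. Its only
poles are simple poles at $Q_l$ and $Q_1$, with residues $1$ and $-1$. Likewise,
for $m\ge1$ the differential $\partial_Q^m\Omega_Q|_{Q=Q_l}$ is single-valued.
Its only pole is at $Q_l$ and has order $m+1$.

The residues of $\omega$ sum to zero. So $\omega$ is a finite linear combination
of these differentials and of $\omega_1,\dots,\omega_g$. By Steps 1 and 2, all
their primitives are fast at $P_0$.
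\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{abel}}]
By Lemmas \ref{closure} and \ref{primitive}, the function $f$ is fast at every
point of $I$. Cover $I$ by finitely many intervals $(x_i-r_i,x_i+r_i)$ such that
$f$ has programs $F_i$ of length $O(k)$ and error $e^{-2^k}$ on the discs
$|x-x_i|\le2r_i$. With $m=2^{k+2}$, put
\[
t_i=\frac{x-x_i}{r_i},\qquad s_i=\frac{t_i}{1+(t_i/2)^m},\qquad
w_i=\frac1{1+t_i^m},\qquad
F(x)=\frac{\sum_iw_i\,F_i(x_i+r_is_i)}{\sum_iw_i}.
\]
Repeated squaring makes $F$ a program of length $O(k)$. On $I$ we have
$|s_i|\le2$ and $\sum_iw_i\ge1/2$. So $F$ is admissible, and all the values
$F_i(x_i+r_is_i)$ are uniformly bounded.

If $|t_i|\le3/2$, then $|s_i-t_i|\le2(3/4)^m$, and $F_i(x_i+r_is_i)$ is within
$O(e^{-2^k})$ of $f(x)$. Otherwise $w_i\le(2/3)^m\le e^{-2^k}$. Hence
$|F-f|=O(e^{-2^k})$ on $I$. Take $k=O(\ell(1/\eps))$ and apply Lemma \ref{prog}.
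\end{proof}

\section{Proof of Theorem \ref{lower}}

\begin{proof}[{\bf Proof of Theorem \ref{lower}}]
Let the closed path start at $x_0\in I$, and let $f^*\not\equiv f$ be the germ
obtained at its end. Choose $r>0$ so that $f$ is holomorphic near the disc
$|z-x_0|\le2r$ and $I_0=[x_0-r,x_0+r]\subset I$.

{\bf Step 1: A long rational piece.}
Neurons without a nonzero incoming weight are constant. Order the other
$U\le\N$ neurons by layers. The degree of a rational function is subadditive
under sums, and each activation multiplies it by at most $3$. Thus each new
neuron multiplies the total degree of the input and the preceding neurons by at
most $4$. In a rational network, every preactivation and the output therefore
have degree at most $n=4^U$.

For a SignReLU network, choose one of the formulas $t$ and $t/(1-t)$ at each
neuron. Discard the choices that divide by the zero function. The remaining
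choices give at most $U2^U$ rational preactivations, each of degree at most $n$.
Those that are not identically zero have at most $2U8^U$ zeros and poles in
total. Between consecutive such points, induction over the neurons shows that one
choice of formulas is valid throughout.

In both cases there is an interval $J\subset I_0$ with $|J|\ge32^{-U}|I_0|$ on
which $\Phi=P/Q$, for polynomials $P,Q$ of degree at most $n$.

{\bf Step 2: Continuation to the second branch.}
Scale $P$ and $Q$ so that the largest of their coefficients has modulus one, and
put $h=Qf-P$. Cover the path by a fixed finite chain of discs carrying the
continuations of $f$. On these discs and on $|z-x_0|\le2r$, the function $h$ and
its continuations are bounded by $e^{Cn}$. On $J$ we have $|h|\le e^{Cn}\eps$.

Consider the upper half of the disc $|z-x_0|<2r$, and fix a small closed disc
inside it. Seen from any point of that small disc, $J$ has harmonic measure at
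least $c|J|$. The two-constants theorem gives $|h|\le e^{Cn}\eps^{c|J|}$ there.
Apply Hadamard's three-circles theorem a fixed number of times, first to reach
$x_0$ and then along the path. With new constants,
\[
|Qf-P|+|Qf^*-P|\le e^{Cn}\eps^{c|J|}
\]
on a fixed disc around $x_0$.

Choose a closed subdisc on which $f-f^*$ has no zero. Subtraction shows that $Q$,
and then also $P$, is bounded by $e^{Cn}\eps^{c|J|}$ on this subdisc. The
coefficients of a polynomial of degree at most $n$ are bounded by $e^{Cn}$ times
its maximum on a fixed disc. Therefore $1\le e^{Cn}\eps^{c|J|}$, that is,
\[
\ln(1/\eps)\le Cn/|J|\le C\,2^{7U}.
\]
Since $U\le\N$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{expo}}

\begin{lem}\label{newton}
Let $k\ge5$ and $H=2^k$. There is a program of length $O(k^2/\log k)$, admissible
on $\{x\in\CC:|x|\le H\}$, whose output is $e^{x+\xi}$ with
$|\xi|\le32He^{-H/4}$.
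\end{lem}

\begin{proof}
Put $z=x/(8H)$ and $\zeta=e^{-H/4}$. Starting from $y_0=1$, iterate
\[
\delta_j=z-\Lambda(y_j),\qquad y_{j+1}=y_j\sum_{m=0}^k\frac{\delta_j^m}{m!}.
\]
By Proposition \ref{core} and Horner's rule, each round has length $O(k)$. We
claim that $y_j=e^{z-\xi_j}$, where $d_j=|\xi_j|+\zeta$ satisfies
\begin{equation}\label{order}
d_j\le\max\big\{4\zeta,\ \tfrac12\,2^{-k^j}\big\}\le\tfrac14 .
\end{equation}
For $j=0$, take $\xi_0=z$.

Assume \eqref{order}. Then $|z-\xi_j|\le3/8$, so $y_j\in D_k$ and
$\ln y_j=z-\xi_j$. Thus $|\delta_j-\xi_j|\le\zeta$ and $|\delta_j|\le d_j$.
Taylor's theorem shows that the sum in the iteration equals
$e^{\delta_j+\chi_j}$ with $|\chi_j|\le|\delta_j|^k$. Taking
$\xi_{j+1}=\xi_j-\delta_j-\chi_j$ gives
\[
d_{j+1}\le2\zeta+d_j^k\le\max\{4\zeta,2d_j^k\}.
\]
This implies \eqref{order} for $j+1$.

After $J=\lceil k/\log_2k\rceil$ rounds we have $k^J\ge H$, and hence
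$|\xi_J|\le4\zeta$. Squaring $y_J$ a further $k+3$ times gives $e^{x-8H\xi_J}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{expo}}]
Choose $k$, $\eta$ and $S$ as in the proof of Theorem \ref{power}. Part (i)
follows from Lemmas \ref{newton} and \ref{prog}, applied to $x$ and $ix$.

By \eqref{soft}, $S(x)-S(x-H/2)$ is within $2\eta$ of $\min\{\sigma(x),H/2\}$
whenever $|x|+H/2\le1/\eta$. Applying Lemma \ref{newton} to the negative of this
value gives $p(x)=e^{-\sigma(x)}$ with error $O(\eta)$. Now
\[
\mathrm{ELU}(x)=\sigma(x)+a\big(p(-x)-1\big),\qquad
\mathrm{sigmoid}(x)=\frac{p(-x)}{p(x)+p(-x)},
\]
\[
\mathrm{softplus}(x)=\sigma(x)+\ln\big(p(x)+p(-x)\big),
\]
and $p(x)+p(-x)\in[1,2]$. Furthermore, $\tanh x=2\,\mathrm{sigmoid}(2x)-1$,
$\mathrm{SiLU}(x)=x\,\mathrm{sigmoid}(x)$ and
$\mathrm{Mish}(x)=x\tanh(\mathrm{softplus}(x))$. The functions in (iii) are
$p(\sum_i(\sigma(x_i)+\sigma(-x_i)))$ and $p(\sum_ix_i^2)$.

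Each formula uses $p$, $\sigma$ and $\ln$ a bounded number of times. Substituting
their programs gives error $O(M\eta)$, which is below $\eps/2$ if $C_0$ is large.
Lemma \ref{prog} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{convert}}

\begin{lem}\label{division}
For $M\ge2$ and $n\ge1$, some ReLU network of bounded width and of depth and size
$O(n)$ approximates $1/x$ on $[1,M]$ with error $7\cdot2^{-n}$.
\end{lem}

\begin{proof}
For $x\in[1,M+6]$ put $r_0=1$. Let $\beta_j=1$ if $2r_{j-1}>x$ and $\beta_j=0$
otherwise, and put $r_j=2r_{j-1}-\beta_jx$. Then $0\le r_j\le x$, and
\[
0\le\frac1x-\sum_{j=1}^n\beta_j2^{-j}=\frac{2^{-n}r_n}{x}\le2^{-n}.
\]
Each tested quantity $2r_{j-1}-x$ equals $2^j-mx$ for an integer $1\le m\le2^j$.
Its modulus is therefore at least the distance from $x$ to the finite set
$Z=\{2^j/m:1\le j\le n,\ 1\le m\le2^j\}$.

Replace the test by the ramp $t\mapsto\sigma(t/\eta)-\sigma(t/\eta-1)$. Replace
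the product $\beta_jx$ by $\sigma(x-(M+6)(1-\beta_j))$. The resulting ReLU
network has bounded width and depth $O(n)$. It performs the division above
exactly whenever $\operatorname{dist}(x,Z)\ge\eta$.

Choose $\eta\le2^{-n}$ so that distinct points of $Z$ are more than $8\eta$
apart. At most one of $x$, $x+3\eta$, $x+6\eta$ is then at distance less than
$\eta$ from $Z$. So at least two of the three outputs are within $2^{-n}+6\eta$
of $1/x$, and so is their median. The median of three numbers is a ReLU network
of fixed size.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{convert}}]
{\bf Upper bounds.}
Let $K\ge1$ bound both $|\varphi(0)|$ and the Lipschitz constant of $\varphi$. By
induction, the preactivations of $F$ in layer $l$ are bounded by $(3KB)^l$. Put
\[
M=(3KB)^{\L_F}+1,\qquad \delta=\eps\,(2KB)^{-\L_F},
\]
so that $\log(M/\delta)=O(b)$.

In each case, a network of the new type with bounded width and depth $O(q)$
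approximates $\varphi$ on $[-M,M]$ with error $\delta$. In (i) and (ii) this is
Theorem \ref{power} and Theorem \ref{expo}. For SignReLU in (iii), it follows
from Lemma \ref{division} and the identity
\[
\rho(x)=\sigma(x)+\frac1{1+\sigma(-x)}-1 .
\]
A Lipschitz rational activation can be written as $P/Q$ with $Q\ge2$ on $\RR$. It
needs one reciprocal and a bounded number of products of numbers of size
$M^{O(1)}$. Yarotsky's product network \cite[Proposition 3]{Ya} has bounded width
and multiplies numbers in $[-T,T]$ with error $\delta'$ in depth
$O(\log(T/\delta'))$. Accuracy $\delta'=\delta M^{-C}$ in each operation
suffices.

Replace every neuron of $F$ by a copy of this network. After adjacent affine maps
are merged, the size is $O(\N_F+qU)$ and the depth is $O(q\L_F)$. The errors
$E_l$ in the preactivations satisfy $E_1=0$ and $E_{l+1}\le KB(E_l+\delta)$, as
long as $E_l\le1$. Hence $E_l+\delta\le(2KB)^{l-1}\delta\le\eps$ for all
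$l\le\L_F+1$.

{\bf Lower bounds.}
For (i), apply Theorem \ref{lower} to a network consisting of one neuron.

For (iii), take $F(x)=(\rho(x_1),\dots,\rho(x_U))$ and restrict it to $[-1,0]^U$.
A ReLU network with $V$ neurons divides this cube into at most $2^V$ convex sets
on which it is affine. Suppose that it approximates each coordinate of $F$ with
error $\eps$, and let $x,x'$ lie in the same set. Since $\rho''\ge1/4$ on
$(-1,0)$,
\[
\frac{(x_i-x_i')^2}{32}\le\frac{\rho(x_i)+\rho(x_i')}2
-\rho\Big(\frac{x_i+x_i'}2\Big)\le2\eps .
\]
Each set thus has volume at most $(8\sqrt\eps)^U$. Therefore
$2^V(8\sqrt\eps)^U\ge1$, which is the stated bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMR} M.~E. Alonso, T.~Mora, M.~Raimondo. A computational model for
algebraic power series. \emph{J. Pure Appl. Algebra} 77 (1992).
\bibitem{AM} M.~Artin, B.~Mazur. On periodic points. \emph{Ann. of Math.} 81
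(1965).
\bibitem{BL} C.~Birkenhake, H.~Lange. \emph{Complex Abelian Varieties}, 2nd
edition. Springer, 2004.
\bibitem{BB} J.~M. Borwein, P.~B. Borwein. On the complexity of familiar
functions and numbers. \emph{SIAM Review} 30 (1988).
\bibitem{BM} J.-B. Bost, J.-F. Mestre. Moyenne arithm\'etico-g\'eom\'etrique et
p\'eriodes des courbes de genre 1 et 2. \emph{Gaz. Math.} 38 (1988).
\bibitem{BNT} N.~Boull\'e, Y.~Nakatsukasa, A.~Townsend. Rational neural networks.
\emph{NeurIPS}, 2020. arXiv:2004.01902.
\bibitem{Br} R.~P. Brent. Fast multiple-precision evaluation of elementary
functions. \emph{J. ACM} 23 (1976).
\bibitem{Ch} Q.~Cheng, H.~Li, Q.~Wu, L.~Ma, K.~N. Ngan. Parametric deformable
exponential linear units for deep neural networks. \emph{Neural Networks} 125
(2020).
\bibitem{GN} E.~S. Gawlik, Y.~Nakatsukasa. Approximating the $p$th root by
composite rational functions. \emph{J. Approx. Theory} 266 (2021).
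\bibitem{HHT} N.~Hale, N.~J. Higham, L.~N. Trefethen. Computing $A^\alpha$,
$\log(A)$, and related matrix functions by contour integrals. \emph{SIAM J.
Numer. Anal.} 46 (2008).
\bibitem{HZ} W.~Huang, H.~Zhang. Neural approximation by function composition:
rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.
\bibitem{LT} H.~Labrande, E.~Thom\'e. Computing theta functions in quasi-linear
time in genus two and above. \emph{LMS J. Comput. Math.} 19 (2016).
\bibitem{LFZ} J.~Li, H.~Feng, D.-X. Zhou. SignReLU neural network and its
approximation ability. arXiv:2210.10264, 2022.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, S.~Zhang. Deep network approximation for
smooth functions. \emph{SIAM J. Math. Anal.} 53 (2021).
\bibitem{Mu} D.~Mumford. \emph{Tata Lectures on Theta I}. Birkh\"auser, 1983.
\bibitem{NF} Y.~Nakatsukasa, R.~W. Freund. Computing fundamental matrix
decompositions accurately via the matrix sign function in two iterations: the
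power of Zolotarev's functions. \emph{SIAM Review} 58 (2016).
\bibitem{SK} T.~Sasaki, Y.~Kanada. Practically fast multiple-precision evaluation
of $\log(x)$. \emph{J. Inform. Process.} 5 (1982).
\bibitem{TT} M.~Tang, A.~Townsend. Rational neural networks have expressivity
advantages. \emph{ICML}, 2026. arXiv:2602.12390.
\bibitem{Te} M.~Telgarsky. Neural networks and rational functions. \emph{ICML},
2017. arXiv:1706.03301.
\bibitem{Ya} D.~Yarotsky. Error bounds for approximations with deep ReLU
networks. \emph{Neural Networks} 94 (2017).
\end{thebibliography}

\end{document}
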